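# A Nearly Tight Iteration Bound for Deterministic Mechanisms that Couple Electricity Markets from Flow and Price Quotes

Claude

*Autonomous unpublished manuscript*

## Abstract

Electricity markets can be coupled by repeatedly asking their operators for tieline flows and boundary marginal prices, but never for costs. We ask how many iterations a deterministic mechanism of this kind needs in order to come within $\epsilon$ of the minimum total cost while leaving no market a gain above $\epsilon$ from misreporting. Consider a fixed number of markets whose costs are convex and Lipschitz on a box of $d$ tieline flows, with $d$ fixed. We show that the worst-case answer is $\epsilon^{-d/(d+1)}$, up to logarithmic factors. The lower bound covers every update rule and every transfer rule. It holds on a publicly known two-area DC network with $O(\epsilon^{-d})$ buses and strictly convex quadratic generator costs. We also construct a mechanism that attains the exponent. For comparison, a near-optimal schedule alone takes $O(\log(1/\epsilon))$ iterations, while estimating marginal contributions to within $\epsilon$ takes $\Omega(1/\epsilon)$.

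## 1 Introduction

Operators of neighboring electricity markets gain from coordinating their tieline flows, but each has an interest in distorting the terms of trade. Garcia, Khatami, Eksin and Sezer [1] proposed a coupling mechanism in which operators quote only flows, angles and locational marginal prices at their boundaries. A coordinator adds up first-order cost changes along the iterates to estimate each area's marginal contribution, and bases the transfers on that estimate. The incentive guarantee stated in [1] is asymptotic: the gain from misreporting vanishes as the step size shrinks and the number of iterations grows. Each iteration requires every operator to clear its market again, so the number of iterations matters.

In this paper we determine how far any deterministic design that uses such quotes can be improved. We assume that area costs are convex and Lipschitz on a box of $d$ tieline flows (Section 3). We show that efficiency and incentive compatibility, both to within $\epsilon$, require
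$$\Omega\Big(\big(\epsilon\log^2(1/\epsilon)\big)^{-d/(d+1)}\Big)$$
iterations in the worst case (Theorem 1). The hard instances are DC optimal power flow (DC-OPF) problems whose size grows polynomially in $1/\epsilon$.

It is classical that $N$ marginal prices leave a cost difference uncertain by about $1/N$. This alone says little about incentives, because an area profits from an error in its transfer only if it can change that error at little cost to efficiency. Our construction supplies such an opportunity by placing cheap generation where the coordinator has not looked.

In the second part of the paper we show that the exponent is correct. We give a deterministic mechanism with both guarantees that uses $\widetilde O(\epsilon^{-d/(d+1)})$ iterations (Theorem 2). Its transfers may be wrong by much more than $\epsilon$, but their errors are nearly equal at any two schedules between which an area could be indifferent. Thus one tieline takes about $\epsilon^{-1/2}$ iterations and two take about $\epsilon^{-2/3}$. Accurate estimation of marginal contributions is polynomially slower than necessary for every fixed $d$, yet no exponent below one works for all $d$.

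## 2 Literature Review

Transfers accumulated from marginal information appear in Ausubel's dynamic auction [4] and in the electricity market mechanism of Pu and Garcia [2]. Apart from [1], the latter is the closest earlier work. For smooth costs, it bounds the gain from misreporting by a multiple of the sum of squared step sizes. That sum is at least of order $1/T$ for $T$ steps whose sizes add up to a constant. Pu and Garcia point out the resulting tension between speed and incentives in their design. Here we quantify the tension over all deterministic designs. Related mechanisms address flexibility trading between areas [3] and asymptotically incentive compatible dual decomposition [5].

A second literature studies the communication needed for allocations and payments [6–9]. There, agents may send arbitrary messages, so an efficient allocation can be supported by having each agent add its cost at that allocation. The design of [1] does without this message. With demand observations only, Ji, Mehta and Telgarsky [10] prove a lower bound of order $1/\epsilon$ for revenue maximization against non-strategic buyers. The same order is classical for integrating a monotone function [11]. Theorem 2 shows that this order does not carry over to incentive compatibility. To our knowledge, the exponent $d/(d+1)$ is new.

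Several of our tools are known, and we prove the versions we need. Lemma 2 is an approximate form of the uniqueness of Groves transfers [12]. Lemma 4(i) is interval bisection as analyzed by Rote [14], and Lemma 5 uses the accuracy certificates of [15]. Lemma 6 adapts Dudley's approximation of convex bodies [16], in Minty's parametrization [17], to the absence of function values. Lemma 7 uses ball growing [18, 19]. The combination of scales in (8) comes from the oblivious routing scheme of [20].

## 3 Market Coupling with Flow and Price Quotes

### 3.1 Area Costs

Let $\mathcal A$ be a set of at least two areas. A *schedule* is a vector of tieline flows $x\in X=[-1,1]^d$, and $x=0$ is independent operation. Let $C_a(x)$ be the optimal value of area $a$'s internal dispatch at $x$, with $C_a=+\infty$ outside $X$.

**Assumption (Bounded marginal prices).** Each $C_a$ is convex and $L$-Lipschitz on $X$.

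Costs depend on flows alone when the tielines are controllable or radial, as in Section 4. If they also depend on boundary angles, those angles count as further coordinates of $x$.

Throughout, $\epsilon>0$ is sufficiently small and $\Lambda=\log_2(1/\epsilon)$. Implied constants depend only on $d$, $|\mathcal A|$ and $L$, and $\widetilde O$ also hides powers of $\Lambda$. We write $|\cdot|$ for the Euclidean norm and $\mathbb B(p,r)$ for a closed ball.

### 3.2 Iterative Mechanisms

A *query* presents an area with a closed convex tariff $\psi:\mathbb R^d\to\mathbb R\cup\{+\infty\}$. The area minimizes $C_a+\psi$ and quotes flows and marginal prices $(x,\alpha)$ satisfying
$$\alpha\in\partial C_a(x),\qquad -\alpha\in\partial\psi(x).\tag{1}$$
We allow every tariff for which (1) is always solvable. Ties are broken by a fixed rule that depends only on $\psi$ and the set of solutions.

Posted prices, capacity charges and proximal penalties are all tariffs. A *point query* fixes the flows at an interior point $x$ of $X$. It returns a subgradient $g_a(x)$ of norm at most $L$.

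A *mechanism* is a deterministic procedure that puts at most one query to each area per iteration, based on all earlier answers. It stops with a schedule $x\in X$ and charges $\pi_a$. The net cost of area $a$ is $C_a(x)+\pi_a$. We count iterations and do not restrict the coordinator's own computation.

**Definition 1.** A mechanism is *$\epsilon$-efficient* if truthful answers always give a total cost within $\epsilon$ of the minimum. It is *$\epsilon$-incentive compatible* if, when the others are truthful, no area can lower its net cost by more than $\epsilon$ by answering according to another admissible cost function.

These deviations correspond to the convex reporting strategies of [1].

## 4 Lower Bound Analysis

### 4.1 A Two-Area Network

Set $M=\lceil4\sqrt d/\epsilon\rceil$, $V=X\cap(M^{-1}\mathbb Z)^d$ and $\tau=\epsilon^2/128$. Area $A$ consists of:

- boundary buses $1,\dots,d$, each with unit load and one tieline of unit capacity;
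- a hub, bus $0$, with no load;
- a bus with load $d+1$, joined to each of the buses $0,\dots,d$ by a line of unit susceptance and unit capacity;
- a generator bus for each $v\in V$, joined to the hub with susceptance $1$ and to each boundary bus $i$ with susceptance $2+v_i$.

The generators have minimum output zero, and they and their lines have ample capacity.

The load $d+1$ saturates all of its lines, so buses $0,\dots,d$ have a common angle. Let $\lambda_v$ be the angle of bus $v$ relative to it. Generator $v$ then produces a fixed positive multiple of $\lambda_v$. Balance at the hub reads $\sum_v\lambda_v=1$, and balance at bus $i$ gives the export $x_i=\sum_v\lambda_vv_i$.

Given a convex function $\varphi$, assign generator $v$ the cost $\varphi(v)\lambda_v+\tau\lambda_v^2/2$. The cost of the area is
$$C^\varphi(x)=\min\Big\{\sum_{v}\Big(\varphi(v)\lambda_v+\frac\tau2\lambda_v^2\Big):\ \lambda\ge0,\ \sum_v\lambda_v=1,\ \sum_v\lambda_vv=x\Big\}.\tag{2}$$

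Area $B$ has one bus at the end of each tieline and no internal lines, so its angles adjust to any schedule. Each of its buses has unit load and a generator, which produces $1-x_i$. We give these generators quadratic costs that sum to
$$C_y(x)=-\langle y,x\rangle+\frac\epsilon d|x|^2,\qquad y\in Y=[-\tfrac12,\tfrac12]^d.$$
Each area can serve its load alone. Only the linear cost coefficients of the generators are private.

**Remark 1.** On this network, the decentralized DC-OPF of [1] is a query. Its tariff consists of the neighbor's prices, the capacity charges, and the indicator of the flows compatible with the neighbor's angles. The boundary locational marginal prices are the vector $\alpha$ in (1). The reported boundary angles are determined by the flows and the neighbor's angles.

Write $\varphi^\circ(x)=|x|^2/2$. The next lemma lets us work with $\varphi$ in place of $C^\varphi$.

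**Lemma 1.** *Let $\varphi$ be convex, with $\varphi^\circ-1\le\varphi\le\varphi^\circ$ on $\mathbb R^d$.*

*(i) On $X$, the function $C^\varphi$ is strictly convex, $O(1)$-Lipschitz, and within $O(\epsilon)$ of $\varphi$.*

*(ii) Suppose a query to $C^{\varphi^\circ}$ is answered with flows $q$, and $\varphi-\varphi^\circ$ is constant on $\mathbb B(q,\epsilon)$. Then the same query to $C^\varphi$ has the same answer.*

*Proof.* See the appendix. ∎

### 4.2 Net Benefit along a Price Path

Fix an $\epsilon$-efficient, $\epsilon$-incentive compatible mechanism and a cost $C$ for area $A$. Let $x(y)$ and $\pi(y)$ be the schedule and the charge to $B$ when $B$ has cost $C_y$. Define
$$U(y)=\langle y,x(y)\rangle-\pi(y),\qquad W(y)=\max_{x\in X}\{\langle y,x\rangle-C(x)\}.$$
Up to $\epsilon$, these are the net benefit of $B$ and the maximum total surplus. Along a segment on which $W$ is nearly affine, the two must change together, however long the segment is.

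**Lemma 2.** *If $W$ is within $\kappa\epsilon$ of an affine function on a segment $[y,y']\subset Y$, then*
$$U(y')-U(y)=W(y')-W(y)+O\big((1+\kappa)\epsilon\Lambda\big).$$

*Proof.* The quadratic term of $C_y$ lies in $[0,\epsilon]$. For $p,p'\in Y$, incentive compatibility and efficiency therefore give, respectively,
$$
\begin{aligned}
U(p')&\ge U(p)+\langle p'-p,x(p)\rangle-2\epsilon,\\
W(p')&\ge W(p)+\langle p'-p,x(p)\rangle-2\epsilon.
\end{aligned}\tag{3}
$$
Put $y_s=y+s(y'-y)$. For $s\le1/2$,
$$
\begin{aligned}
U(y_{2s})-U(y_s)&\ge s\langle y'-y,x(y_s)\rangle-2\epsilon\\
&\ge W(y_s)-W(y_0)-4\epsilon\\
&\ge W(y_{2s})-W(y_s)-4(1+\kappa)\epsilon.
\end{aligned}
$$
Sum over $s=2^{-1},\dots,2^{-k}$, where $k=\lceil\Lambda\rceil$. Between $y_0$ and $y_{2^{-k}}$, both $U$ and $W$ change by $O(\epsilon)$, by (3). This proves one inequality. Exchanging $y$ and $y'$ proves the other. ∎

We will apply Lemma 2 along a path from $y^-=-e_1/2$ to $y^+=e_1/2$ that mostly avoids the coordinator's queries. For a set $Q\subset\mathbb R^d$ of $N\ge1$ points, define
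$$r(p)=\tfrac12\max\big\{\sqrt\epsilon,\ \min\{1,\operatorname{dist}(p,Q)\}\big\}.$$

**Lemma 3.** *There is a path of two segments in $Y$ from $y^-$ to $y^+$ that is covered by $K$ balls $\mathbb B(p_j,r(p_j)/2)$ centered on the path, where*
$$K=O(N^{1/d}\Lambda)\ \text{ if } d\ge2,\qquad K=O(\epsilon^{-1/2})\ \text{ if } d=1.$$

*Proof.* Along any path, place $p_{j+1}$ at arc length $r(p_j)/2$ after $p_j$. Since $r$ is $\frac12$-Lipschitz, each complete step contributes at least $2/5$ to the path integral of $1/r$. Hence $K\le1+\frac52\int1/r$. The bound $r\ge\sqrt\epsilon/2$ settles $d=1$.

For $d\ge2$, route the path through a uniformly random point $\xi\in\{0\}\times[-\frac12,\frac12]^{d-1}$. Write its first segment as $p=y^-+u(\xi-y^-)$, with $u\in[0,1]$. If $u$ is uniform on $[2^{-k-1},2^{-k}]$, then $p$ has density $O(2^{kd})$. A union bound over $Q$ gives
$$\mathbb E\,\frac1{\operatorname{dist}(p,Q)}\le\int_0^\infty\min\{1,\,O(N2^{kd}s^{-d})\}\,ds=O(2^kN^{1/d}).$$
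Since $1/r\le2+2/\operatorname{dist}(\cdot,Q)$, this range of $u$ contributes $O(N^{1/d})$ to the expected path integral. The set $u\ge\sqrt\epsilon$ is covered by $O(\Lambda)$ such ranges, and $u<\sqrt\epsilon$ contributes $O(1)$. The second segment is treated in the same way. Some $\xi$ does at least as well as the expectation. ∎

### 4.3 Minimum Number of Iterations

**Theorem 1.** *Fix $d\ge1$. Every deterministic $\epsilon$-efficient and $\epsilon$-incentive compatible mechanism using the queries (1) needs*
$$\Omega\big((\epsilon\Lambda^2)^{-d/(d+1)}\big)$$
*iterations in the worst case. This holds even if the mechanism has to work only on the network of Section 4.1, which has $O(\epsilon^{-d})$ buses, with strictly convex quadratic generator costs.*

*Proof.* We first build two costs for area $A$ that the mechanism cannot distinguish when $B$ has type $y^-$ or $y^+$. We then show that they require different transfers.

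The costs we use have Lipschitz constants bounded in terms of $d$. Rescaling money brings these below $L$ and changes $\epsilon$ by a constant factor. Any further areas are given zero cost.

Suppose the mechanism always stops within $T$ iterations. Run it on $(C^{\varphi^\circ},C_{y^-})$ and on $(C^{\varphi^\circ},C_{y^+})$. Let $Q$ consist of $y^-$, $y^+$ and all flow vectors quoted by $A$ in the two runs. Then $N=|Q|\le2T+2$. We may assume $\epsilon N\le1/4$, since otherwise the bound holds.

*Step 1: an undetected change in surplus.* Let $S\subset\mathbb R$ consist of all $s$ with $|s|\ge1/2$ and all $s$ within $\epsilon$ of the first coordinate of a point of $Q$. Set
$$\chi(s)=\frac12\int_{-\infty}^s\operatorname{dist}(u,S)\,du.$$
Then $0\le\chi\le1/8$ and $0\le\chi'\le1/4$, and $\chi'$ is $\frac12$-Lipschitz.

The complement of $S$ consists of at most $N$ intervals, of total length at least $1/2$. An interval of length $l$ adds $l^2/8$ to $\chi$. By Cauchy–Schwarz,
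$$\chi(\tfrac12)-\chi(-\tfrac12)\ge\frac1{32N}.\tag{4}$$
For $b\in\{0,1\}$, let $\Phi_b(y)=|y|^2/2+b\chi(y_1)$. For all $y$ and $p$,
$$\tfrac14|y-p|^2\le\Phi_b(y)-\Phi_b(p)-\langle\nabla\Phi_b(p),y-p\rangle\le\tfrac34|y-p|^2.\tag{5}$$

*Step 2: undetected cheap generation.* Take the path and centers from Lemma 3, and write $r_j=r(p_j)$. Raise the tangent plane at each center:
$$\ell_{b,j}(y)=\Phi_b(p_j)+\langle\nabla\Phi_b(p_j),y-p_j\rangle+r_j^2/4.$$
By (5), we have $\ell_{b,j}\ge\Phi_b$ on $\mathbb B(p_j,r_j/2)$ and $\ell_{b,j}\le\Phi_b$ outside $\mathbb B(p_j,r_j)$. Moreover, $\ell_{b,j}\le\Phi_b+r_j^2/4$ everywhere.

Call $j$ *far* if $\operatorname{dist}(p_j,Q)\ge\sqrt\epsilon$. Define
$$\Psi_b=\max\Big\{\Phi_b,\ \max_{j\text{ far}}\ell_{b,j}\Big\},\qquad \varphi_b(x)=\sup_{y\in\mathbb R^d}\{\langle y,x\rangle-\Psi_b(y)\}.$$
Each added plane makes the schedule $\nabla\Phi_b(p_j)$ cheaper for area $A$. Since $\varphi^\circ\le\Psi_b\le\varphi^\circ+1$, the conjugate $\varphi_b$ satisfies the hypothesis of Lemma 1. Let $U_b$ and $W_b$ be the functions of Section 4.2 for the cost $C^{\varphi_b}$.

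*Step 3: the two runs are unchanged.* Let $q\in Q$. For far $j$, the ball $\mathbb B(p_j,r_j)$ is at distance at least $\sqrt\epsilon/2>\epsilon$ from $q$. Also, $\chi(y_1)$ is constant on $\mathbb B(q,\epsilon)$. So $\Psi_b-\varphi^\circ$ is constant on that ball, and $\nabla\Psi_b(y)=y$ in its interior. It follows that $\varphi_b-\varphi^\circ$ is constant on the same ball.

By Lemma 1(ii) and induction over the iterations, replacing $C^{\varphi^\circ}$ by $C^{\varphi_b}$ changes neither run. Therefore
$$U_0(y^-)=U_1(y^-),\qquad U_0(y^+)=U_1(y^+).\tag{6}$$

*Step 4: the required transfers differ.* At each $y\in Y$, the function $\Psi_b$ has a subgradient in $X$, namely $\nabla\Phi_b(y)$ or some $\nabla\Phi_b(p_j)$. Hence
$$\max_{x\in X}\{\langle y,x\rangle-\varphi_b(x)\}=\Psi_b(y),$$
and Lemma 1(i) gives $W_b=\Psi_b+O(\epsilon)$ on $Y$.

The balls $\mathbb B(p_j,r_j/2)$ cover the path, and $r_j^2/4=\epsilon/16$ when $j$ is not far. On the path we thus have
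$$\Psi_b\le\max_{1\le j\le K}\ell_{b,j}\le\Psi_b+\epsilon/16.$$
A maximum of $K$ affine functions has at most $K$ pieces on a segment. So the path splits into at most $2K$ segments, on each of which $W_b$ is within $O(\epsilon)$ of an affine function.

Apply Lemma 2 to each of them. Since $y^\pm\in Q$, we have $\Psi_b(y^\pm)=\Phi_b(y^\pm)$, and so
$$U_b(y^+)-U_b(y^-)=b\big(\chi(\tfrac12)-\chi(-\tfrac12)\big)+O(K\epsilon\Lambda).$$
By (6), the left side does not depend on $b$. Then (4) gives $1/N=O(K\epsilon\Lambda)$. In both cases of Lemma 3, this implies $N^{-(d+1)/d}=O(\epsilon\Lambda^2)$. ∎

One iteration of the mechanism in [1], including its parallel executions, puts at most $|\mathcal A|+1$ queries to each area. No deterministic modification of its step sizes, updates or transfers can therefore beat Theorem 1. The theorem concerns guarantees that are uniform in the internal size of the areas. It makes no claim about one fixed network as $\epsilon\to0$.

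**Remark 2 (Estimation vs Incentives).** With two areas, the marginal contribution estimated in [1] for area $B$ is $C_A(x)-C_A(0)$. Suppose an $\epsilon$-efficient mechanism charges this amount to within $\epsilon$. Then $U_b=W_b+C^{\varphi_b}(0)+O(\epsilon)$ directly, and (4) and (6) force $T=\Omega(1/\epsilon)$. This is the classical quadrature bound [11] in our setting.

## 5 An Incentive Compatible Design that Attains the Bound

Fix an area $a$ and let $F=\sum_{a'\ne a}C_{a'}$. A point query to all the other areas returns a subgradient $g(x)$ of $F$. Both $F$ and the total cost are $\bar L$-Lipschitz, where $\bar L=\max\{1,|\mathcal A|L\}$.

We measure the curvature of $F$ between two schedules by
$$J_F(x,x')=\frac{F(x)+F(x')}2-F\Big(\frac{x+x'}2\Big).$$
Our aim is a charge whose error changes little whenever $J_F$ is small.

### 5.1 A Toy Example

Let $d=1$ and $F(x)=x^2/2$, and let $1/h$ be an integer. Charge area $a$ according to the function $\Pi$ that has $\Pi(0)=0$ and slope $jh$ on $[jh,(j+1)h]$. Then $\Pi(1)=(1-h)/2$, so the charge can be wrong by $h/2$.

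Suppose the efficient flow $x^*$ is interior and lies in $[jh,(j+1)h]$. Then $-x^*\in\partial C_a(x^*)$. The net cost $C_a+\Pi$ is nonincreasing up to $x^*$ and nondecreasing beyond $(j+1)h$. In between, its slope is at least $jh-x^*$. The gain from moving the schedule is thus at most
$$(x^*-jh)\big((j+1)h-x^*\big)\le h^2/4,$$
which is far below the error in the charge.

With several tielines, $F$ may be affine between distant schedules whose charges were estimated along different routes. The coordinator must locate such pairs and make their errors agree.

### 5.2 Estimation from Point Queries

For interior points $x,x'$, let $\gamma(s)=\langle g(x+s(x'-x)),x'-x\rangle$. This function is bounded and nondecreasing, and $\int_0^1\gamma=F(x')-F(x)$. The *weight* of an interval $I=[u,v]$ is
$$\omega(I)=(v-u)\big(\gamma(v)-\gamma(u)\big).$$
It bounds both the error of the rectangle rule on $I$ and the value of $J_F$ between the corresponding endpoints. The following four lemmas are proved in the appendix.

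**Lemma 4.** *Let $0<\eta\le1$.*

*(i) With $O(\eta^{-1/2})$ point queries, $[0,1]$ can be split into $O(\eta^{-1/2})$ intervals of weight at most $\eta$.*

*(ii) Suppose $J_F(x,x')\le\kappa$. Then each interval $[2^{-j-1},2^{-j}]$ with $j\ge1$ has weight at most $3\kappa$, and so does its reflection about $1/2$. Given $\kappa$, the difference $F(x')-F(x)$ can be estimated to within $\eta$ with $O((1+\kappa/\eta)\log^2(2/\eta))$ point queries.*

**Lemma 5.** *For a convex $O(1)$-Lipschitz function on $X$ and $0<\delta\le1$, an interior point with value within $\delta$ of the minimum can be found from $O(\log(2/\delta))$ subgradients at interior points.*

**Lemma 6.** *Let $d\ge2$ and $\epsilon\le t\le1$. With $\widetilde O(t^{-d/2})$ point queries, one can construct a function $\widetilde F$ that is uniformly within $t$ of $F$ on $X$, up to an additive constant.*

**Lemma 7.** *Let $H$ be a connected graph with $\nu$ vertices, let $m=\lfloor\log_2\nu\rfloor+1$, and let $r\ge1$. Each vertex $z$ can be assigned a probability distribution $w(z)$ on at most $m$ vertices, all within distance $2rm$ of $z$, so that*
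$$\|w(z)-w(z')\|_1\le4m/r\quad\text{for adjacent } z,z'.$$

### 5.3 Incentive Transfers

Set
$$t=\epsilon^{2/(d+1)}\ge\epsilon.$$
Fix a set $Z$ of $O(\epsilon^{-d})$ interior points, including $0$, such that every point of $X$ is within $\epsilon/(4\bar L)$ of $Z$. Rounding a schedule to $Z$ changes the total cost by at most $\epsilon/4$. Rounding both arguments changes $J_F$ by at most $t/2$.

**Proposition 1.** *There is a function $\Pi:Z\to\mathbb R$ with $\Pi(0)=0$, determined by the map $g$, such that:*

*(i) any one value of $\Pi$ can be computed with $\widetilde O(\epsilon^{-d/(d+1)})$ point queries;*

*(ii) the error $E=\Pi-F$ satisfies*
$$|E(z)-E(z')|\le\epsilon/2\quad\text{whenever } z,z'\in Z \text{ and } J_F(z,z')\le2t.\tag{7}$$

*Proof.* Suppose first that $d\ge2$. We build a graph whose edges include all pairs in (7), and then average estimates along a few paths in that graph.

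Construct $\widetilde F$ by Lemma 6. Let $H$ be the graph on $Z$ that joins distinct $z,z'$ when $J_{\widetilde F}(z,z')\le4t$. Since $|J_{\widetilde F}-J_F|\le2t$, every distinct pair in (7) is an edge, and every edge has $J_F\le6t$. Lemma 4(i) with $\eta=t$, followed by rounding, shows that $H$ is connected with diameter $D=O(t^{-1/2})$.

Let $k$ be the least positive integer with $2^k\ge D$. Define distributions $w_j(z)$ as follows:

- $w_0(z)$ is the point mass at $z$;
- for $0<j<k$, $w_j(z)$ is given by Lemma 7 with $r=2^j$;
- $w_k(z)$ is the point mass at $0$.

The conclusions of Lemma 7 hold with $r=2^j$ for all $0\le j\le k$. Both $k$ and $m$ are $O(\Lambda)$.

Put $\eta=\epsilon/(72m^2k)$. For each ordered pair of vertices $c,c'$, fix a shortest path between them. Let $\Delta(c,c')$ be the estimate of $F(c)-F(c')$ obtained by applying Lemma 4(ii), with accuracy $\eta$, to each edge of that path. Its error $e(c,c')$ is at most $\eta\operatorname{dist}_H(c,c')$ in absolute value. These numbers are determined by $g$, whether or not they are ever computed. Define
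$$\widehat\Pi(z)=\sum_{j=0}^{k-1}\sum_{c,c'}w_j(z)_c\,w_{j+1}(z)_{c'}\,\Delta(c,c'),\qquad \Pi(z)=\widehat\Pi(z)-\widehat\Pi(0).\tag{8}$$

With exact differences in place of $\Delta$, the sum telescopes to $F(z)-F(0)$. Up to a constant, therefore,
$$E(z)=\sum_{j=0}^{k-1}\sum_{c,c'}w_j(z)_c\,w_{j+1}(z)_{c'}\,e(c,c').$$
Let $z,z'$ be adjacent. Their product distributions at level $j$ differ by at most $6m2^{-j}$ in $\ell_1$. Every pair $(c,c')$ in either support has $\operatorname{dist}_H(c,c')\le6m2^j$. Each level thus contributes at most $36m^2\eta$ to $|E(z)-E(z')|$. Summing over the $k$ levels gives (7).

One value of $\Pi$ involves at most $2km^2$ paths. Each has at most $D$ edges, and each edge costs $\widetilde O(t/\epsilon)$ queries. Including the construction of $\widetilde F$, the total is
$$\widetilde O\big(t^{-d/2}+\sqrt t/\epsilon\big)=\widetilde O\big(\epsilon^{-d/(d+1)}\big).$$

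Now let $d=1$, so that $t=\epsilon$. Here the weight of an interval $[u,v]$ of schedules is $(v-u)(g(v)-g(u))$, whichever segment is used to parametrize it. Apply Lemma 4(i) to the convex hull of $Z$ with $\eta=c_0\epsilon/\Lambda^2$, where $c_0$ is a small constant. This takes $O(\Lambda\epsilon^{-1/2})$ queries. Let $\Pi$ be continuous, with $\Pi(0)=0$ and slope $g(u)$ on each resulting interval $I=[u,v]$. The total variation of $E$ on $I$ is at most $\omega(I)\le\eta$.

Suppose $J_F(z,z')\le2\epsilon$. By Lemma 4(ii), the segment $[z,z']$ consists of $O(\Lambda)$ intervals $I'$ of weight at most $6\epsilon$, and two end pieces so short that $E$ varies by at most $\epsilon/8$ on each. By Cauchy–Schwarz, the variation of $E$ on one $I'$ is at most
$$2\eta+\sum_{I\subset I'}\omega(I)\le2\eta+\sqrt\eta\sum_{I\subset I'}\sqrt{\omega(I)}\le2\eta+\sqrt{\eta\,\omega(I')}.$$
Hence $|E(z)-E(z')|\le\epsilon/4+O(\sqrt{c_0}\,\epsilon)$. This gives (7) for small $c_0$. ∎

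### 5.4 Incentive Compatibility

The mechanism has two steps.

1. **(Scheduling)** Apply Lemma 5 to the total cost with $\delta=\epsilon/4$. Round the result to a schedule $z\in Z$.
2. **(Transfers)** For each area $a$, query the other areas to evaluate the function $\Pi$ of Proposition 1 at $z$. Charge $\pi_a=\Pi(z)$.

**Theorem 2.** *Fix $d$, $|\mathcal A|$ and $L$, and let all costs be convex and $L$-Lipschitz on $X$. Under truthful reporting, this deterministic mechanism stops after $\widetilde O(\epsilon^{-d/(d+1)})$ iterations and is $\epsilon$-efficient. It is $\epsilon$-incentive compatible, even against unilateral deviations consistent with no cost function. At the truthful outcome, every area $a$ has*
$$C_a(z)+\pi_a\le C_a(0)+\epsilon,\qquad \pi_a=\sum_{a'\ne a}\big(C_{a'}(z)-C_{a'}(0)\big)+O\big(\epsilon^{d/(d+1)}\big).$$

*Proof.* The number of iterations follows from Lemma 5 and Proposition 1. Let $G\ge0$ be the total cost minus its minimum. The truthful schedule has $G(z)\le\epsilon/2$, which gives efficiency.

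The function $\Pi$ used for area $a$ does not depend on that area's answers. A deviation therefore affects its net cost only by changing the schedule to some $z'\in Z$. The resulting gain is
$$G(z)-G(z')+E(z)-E(z').\tag{9}$$

Put $k=\max\{1,\lceil G(z')/t\rceil\}$ and $x_0=z$. For $1\le j\le k$, let $x_j$ be the last point of $[z,z']$ at which $G\le jt$. Then $x_k=z'$, and by convexity $G$ takes values in $[(j-1)t,jt]$ on $[x_{j-1},x_j]$. Since $C_a$ is convex,
$$J_F(x_{j-1},x_j)\le J_G(x_{j-1},x_j)\le t.$$
Round the intermediate points to $Z$ and apply (7) to consecutive pairs. This gives
$$E(z)-E(z')\le\frac\epsilon2\Big(1+\frac{G(z')}t\Big)\le\frac\epsilon2+G(z').$$
So (9) is at most $\epsilon$ for every $z'\in Z$. The case $z'=0$ gives the comparison with independent operation.

Finally, Lemma 4(i) and rounding connect $0$ to $z$ through $O(t^{-1/2})$ pairs to which (7) applies. Thus
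$$|E(z)-E(0)|=O(\epsilon t^{-1/2})=O(\epsilon^{d/(d+1)}),$$
which is the stated formula for $\pi_a$. ∎

The two terms in the query count mirror the two hidden changes in Theorem 1. The term $t^{-d/2}$ pays for locating the nearly affine segments of $F$. The term $\sqrt t/\epsilon$ pays for integrating accurately enough along them.

**Remark 3 (Smooth vs General Costs).** Suppose the area costs have Lipschitz gradients and the total cost is strongly convex, with fixed, known constants. Then Lemma 6 is unnecessary: let $H$ join the points of $Z$ within distance $2\sqrt\epsilon$. Its edges have $J_F=O(\epsilon)$, its diameter is $O(\epsilon^{-1/2})$, and at the truthful schedule $z$,
$$\operatorname{dist}_H(z,z')\le2+|z-z'|^2/\epsilon=O\big(1+G(z')/\epsilon\big).$$
The construction (8), with $\eta$ reduced by a constant factor, then needs only $\widetilde O(\epsilon^{-1/2})$ iterations for every fixed $d$. The larger exponent comes from area costs without such regularity, which congestion can produce even when all generator costs are quadratic.

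**Remark 4 (Cost Reports and Randomization).** Both restrictions on the mechanism in Theorem 1 are needed. If areas may report cost values, Lemma 5 followed by Groves transfers takes $O(\Lambda)$ iterations. The same is true if transfers may be random and incentives are measured in expectation. Indeed, for $u$ uniform on $[0,1]$, the charge $\langle g(uz),z\rangle$ has mean $F(z)-F(0)$. Unbiased payments of this kind go back to [13].

## 6 Conclusions

For convex Lipschitz costs on a box of $d$ tieline flows, deterministic coupling from flow and price quotes takes $\epsilon^{-d/(d+1)}$ iterations in the worst case, up to logarithmic factors, to be efficient and incentive compatible to within $\epsilon$. Almost all of this effort goes into the transfers. The approach of estimating marginal contributions accurately can be improved by a factor of about $\epsilon^{-1/(d+1)}$, and by no larger power of $1/\epsilon$. We have not determined the exact logarithmic factors, or the rate for networks of fixed size.

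## 7 Appendix

### 7.1 Proof of Lemma 1

(i) The function $\varphi$ is convex and bounded by $O(1)$ on $2X$, so it is $L'$-Lipschitz on $X$ with $L'=O(1)$. Jensen's inequality gives $C^\varphi\ge\varphi$. Multilinear interpolation weights on a grid cell containing $x$ give
$$C^\varphi(x)\le\varphi(x)+L'\sqrt d/M+\tau/2.$$
Strict convexity follows from that of the objective in (2), because distinct schedules have distinct optimal vectors $\lambda$.

For the Lipschitz bound, let $\lambda$ be optimal at $x$, and suppose $x+se_i\in X$ with $s>0$. Move the fraction $s/(1-x_i)$ of each $\lambda_v$ to the grid point obtained by replacing $v_i$ with $1$. The result is feasible at $x+se_i$, and its linear cost rises by at most $L's$.

Every $v$ with $v_i<1$ has $1-v_i\ge1/M$, so the mass that actually moves is at most $Ms$. The quadratic cost therefore rises by at most $\tau Ms\le s$. Decreasing a coordinate is symmetric. Hence $C^\varphi$ is $(L'+1)$-Lipschitz in each coordinate.

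(ii) Let $x\in X\cap\mathbb B(q,\epsilon/2)$, and let $\lambda$ be optimal in (2). We claim that $\lambda$ is supported in $\mathbb B(q,\epsilon)$.

The KKT conditions give an affine function $\ell$ with $\ell(v)\le\varphi(v)+\tau\lambda_v$ on $V$, with equality on the support. Thus $\ell\le\varphi+\tau$ on $V$, and $\varphi\le\ell$ on the convex hull of the support.

If the claim fails, that hull contains a segment of length $\epsilon/2$ starting at $x$. The segment lies in $\mathbb B(q,\epsilon)$, where $\varphi$ equals $\varphi^\circ$ plus a constant. Its midpoint $u$ therefore satisfies
$$\varphi(u)\le\ell(u)-\epsilon^2/32.$$
A grid cell containing $u$ also lies in $\mathbb B(q,\epsilon)$, since its diameter is at most $\epsilon/4$. Averaging $\ell\le\varphi+\tau$ over its corners with multilinear weights gives
$$\ell(u)\le\varphi(u)+\frac d{8M^2}+\tau\le\varphi(u)+\epsilon^2/64,$$
a contradiction.

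The claim applies to $\varphi^\circ$ as well. On feasible vectors $\lambda$ supported in $\mathbb B(q,\epsilon)$, the two objectives differ by a constant. So $C^\varphi-C^{\varphi^\circ}$ is constant near $q$ in $X$, and the two subdifferentials at $q$ coincide. By strict convexity, $q$ is the unique optimal flow vector for the query under either cost. The solution sets of (1) are therefore identical. ∎

### 7.2 Proof of Lemma 4

(i) Repeatedly bisect every interval of weight above $\eta$. If an interval of length $2^{-j}$ is split, then $\gamma$ increases by more than $\eta2^j$ across it. So at most $\min\{2^j,O(2^{-j}/\eta)\}$ intervals of that length are split. The sum over $j$ is $O(\eta^{-1/2})$.

(ii) Let $f(s)$ be $F(x+s(x'-x))$ minus its chord. Then $f$ is convex, $f(0)=f(1)=0$ and $f(1/2)\ge-\kappa$. Hence $-2\kappa\le f\le0$, and every subgradient at $s\in(0,1)$ lies in $[-2\kappa/s,\,2\kappa/(1-s)]$. For $u\le1/4$,
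$$\omega([u,2u])\le u(4\kappa+2\kappa/u)\le3\kappa.$$
The reflected intervals are symmetric.

Keep $k=O(\log(2/\eta))$ of these intervals on each side, so that the omitted ends contribute at most $\eta/2$ to $\int|\gamma|$. On each kept interval, use the rectangle rule with $n=1+\lceil12k\kappa/\eta\rceil$ equal steps. These rules have total error at most $6k\kappa/n\le\eta/2$ and use $2kn$ queries. ∎

### 7.3 Proof of Lemma 5

We use Grünbaum's theorem [21]: a half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.

Start with $X_0=X$. At step $j$, obtain a subgradient $g_j$ at the centroid $x_j$ of $X_{j-1}$. Stop if $g_j=0$. Otherwise set
$$X_j=\{x\in X_{j-1}:\langle g_j,x_j-x\rangle\ge0\}.$$

Suppose that after $k$ steps some $x\in X$ satisfies $\langle g_j,x_j-x\rangle>\delta$ for all $j$. Then $X_k$ contains $x+\theta(X-x)$ for some $\theta=\Omega(\delta)$, and so $\theta^d\le(1-1/e)^k$. This is impossible for a suitable $k=O(\log(2/\delta))$.

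For that $k$, the minimax theorem gives convex weights $\mu_j$, computable from the answers, such that
$$\sum_j\mu_j\langle g_j,x_j-x\rangle\le\delta\quad\text{for all }x\in X.$$
By convexity, the interior point $\sum_j\mu_jx_j$ has value within $\delta$ of the minimum. ∎

### 7.4 Proof of Lemma 6

For $\zeta\in\mathbb R^d$, let $p(\zeta)$ minimize $F(x)+|x-\zeta|^2/2$ over $X$. Then $\zeta-p(\zeta)\in\partial F(p(\zeta))$. For $p=p(\zeta)$ and $p'=p(\zeta')$, the subgradient inequalities at the midpoint and the inequality $\langle u,v\rangle\le|u+v|^2/4$ give
$$4J_F(p,p')\le\big\langle(\zeta-p)-(\zeta'-p'),\,p-p'\big\rangle\le|\zeta-\zeta'|^2/4.\tag{10}$$
By Lemma 5 and strong convexity, $O(\Lambda)$ queries produce an interior point $\hat p(\zeta)$ within $t/(8\bar L)$ of $p(\zeta)$.

*Values on a grid.* Put $R=1+\bar L$ and $\Gamma_j=[-R,R]^d\cap(R2^{-j}\mathbb Z)^d$, so that $\Gamma_{-1}=\{0\}$. Let $k$ be least with $R2^{-k}\le\sqrt{t/d}$, and compute $\hat p$ on $\Gamma_k$.

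For $0\le j\le k$, join each $\zeta\in\Gamma_j\setminus\Gamma_{j-1}$ to a nearest $\zeta'\in\Gamma_{j-1}$. By (10) and $t=O(4^{-j})$, we have $J_F(\hat p(\zeta),\hat p(\zeta'))=O(4^{-j})$. Estimate each such difference of $F$ to within $t/(4(k+1))$ by Lemma 4(ii). Since $d\ge2$, the total number of queries is
$$\widetilde O\Big(\sum_{j=0}^k2^{jd}\,4^{-j}/t\Big)=\widetilde O(t^{-d/2}).$$
Adding the estimates along the resulting tree gives numbers $\beta(\zeta)$ within $t/4$ of $F(\hat p(\zeta))-F_0$, where $F_0=F(\hat p(0))$.

*Interpolation.* Define
$$\widetilde F(x)=\max_{|y|\le\bar L}\ \min_{\zeta\in\Gamma_k}\big\{\beta(\zeta)+\langle y,x-\hat p(\zeta)\rangle\big\}.$$
Choosing $y\in\partial F(x)$ with $|y|\le\bar L$ shows that $\widetilde F(x)\ge F(x)-F_0-t/4$.

For the upper bound, fix $|y|\le\bar L$ and let $u$ minimize $F-\langle y,\cdot\rangle$ over $X$. Then $u=p(u+y)$. Choose $\zeta\in\Gamma_k$ with $|\zeta-u-y|^2\le t/4$, and write $p=p(\zeta)$. The subgradient inequality at $p$ and (10) give
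$$F(p)-F(u)-\langle y,p-u\rangle\le\langle\zeta-p-y,\,p-u\rangle\le t/16.$$
Replacing $p$ by $\hat p(\zeta)$ changes the left side by at most $t/4$. Consequently,
$$\beta(\zeta)+\langle y,x-\hat p(\zeta)\rangle\le F(u)+\langle y,x-u\rangle-F_0+t\le F(x)-F_0+t.$$
Thus $|\widetilde F-F+F_0|\le t$ on $X$. ∎

### 7.5 Proof of Lemma 7

We partition the vertices into clusters, in phases. Distances and balls are always taken in $H$.

At the start of a phase, let $R$ be the set of unclustered vertices. Pick $c\in R$, and let $k\ge0$ be the least integer with
$$|R\cap\mathbb B(c,2r(k+1))|\le2\,|R\cap\mathbb B(c,2rk)|.$$
Then $2^k\le\nu$, so $k\le m-1$. Make $R\cap\mathbb B(c,2rk)$ a cluster with center $c$, and delete $\mathbb B(c,2r(k+1))$ from $R$. Repeat until $R$ is empty.

Each phase clusters at least half of the remaining vertices, so there are at most $m$ phases. Clusters from the same phase are more than $2r$ apart.

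For a cluster $S$, set $u_S(z)=\max\{0,\,1-\operatorname{dist}_H(z,S)/r\}$. At each $z$, at most one cluster per phase has positive weight, and $\|u(z)\|_1\ge1$. Let $w(z)$ put mass $u_S(z)/\|u(z)\|_1$ on the center of $S$. Every center with positive mass is within distance $r+2r(m-1)\le2rm$ of $z$.

Across an edge, at most $2m$ coordinates of $u$ change, each by at most $1/r$. Normalization at most doubles the $\ell_1$ distance, which gives the bound $4m/r$. ∎
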